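\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Data}{\boldsymbol{\mathcal D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ta}{\tilde\alpha}

\title{\textbf{On the fully Bayesian concentration of shrinkage factors for the sampling variances under Global-Local priors in Small Area Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applications of the Fay-Herriot model require estimates of the sampling variances, which are often stabilized by shrinkage toward a Generalized Variance Function (GVF). Watakajaturaphon and F\'uquene-Pati\~no (2026) introduced a Global-Local prior for this purpose. They proved that, given all hyperparameters, the posterior probability of weak shrinkage is $O(\alpha^{-a})$, where $\alpha$ is the global parameter and $a$ is a shape parameter of the local prior. In their model, however, $\alpha$ is unknown, and the bound does not say whether the data make it large. We determine this probability under the full posterior as the number $m$ of areas grows, for every $a>1$ and arbitrary true variances bounded away from zero and infinity. It tends to zero if and only if the mean squared lack of fit $h_m$ of the GVF does, and in that case we find its exact exponent. When the ratios of the true variances to the GVF stay below $a$, we also find the leading constant. The order is then $(h_m+m^{-1/3})^a$ for $a\ge2$, and is different for $a<2$. The threshold $a$ for the ratios is sharp. We also give a necessary and sufficient condition for posterior propriety.
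\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Small Area Estimation, Fay-Herriot model, Generalized Variance Function, Global-Local priors, Shrinkage factors, Posterior concentration.}

\section{Introduction}\label{sec:intro}

Area-level models in Small Area Estimation (SAE) combine a noisy survey estimate with a regression on auxiliary information. With $m$ areas, direct estimates $y_i$ and covariates $\bx_i\in\mathbb R^p$, the Fay-Herriot (FH) model \citep{FH} is
\begin{equation}\label{FH}
y_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad \theta_i\sim N(\bx_i^\top\bbeta,\sigma_u^2),\qquad i=1,\dots,m.
\end{equation}
The survey supplies only a Direct Variance Estimate $D_i$ of $\sigma_i^2$, based on $n_i$ units. As in \cite{YC}, its error is described, independently of $y_i$, by the shape-rate Gamma model
\begin{equation}\label{Gam}
D_i\mid\sigma_i^2\sim{\rm Ga}(k_i,k_i/\sigma_i^2),\qquad k_i=(n_i-1)/2.
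\end{equation}
A Generalized Variance Function (GVF) smooths the $D_i$ by a log-linear regression on covariates $\bz_i\in\mathbb R^q$ \citep{Wolter}. \cite{Maples} and \cite{STK} built the fitted variance $\exp(\bz_i^\top\bet)$, called the Exp-GVF, into Inverse-Gamma priors for $\sigma_i^2$.

Global-Local (GL) priors let the amount of shrinkage differ between areas. \cite{Tang} used them for the random effects in (\ref{FH}), and \cite{Hamura} constructed GL priors for the means of Gamma observations. \cite{WF}, henceforth WF, centered the prior of \cite{Hamura} at the Exp-GVF. With a global parameter $\alpha$ and local parameters $\omega_i$ having a Beta Prime prior ${\rm BP}(a,b)$, the weight that their model gives to the Exp-GVF is the posterior shrinkage factor
\[
\kappa_i=\frac{\alpha\omega_i}{n_i/2+\alpha\omega_i}.
\]
Theorem 2.1 of WF states that, for $\varepsilon\in(0,1)$ and $\alpha\to\infty$,
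\begin{equation}\label{WFbound}
\P(\kappa_i<\varepsilon\mid\Delta_i)\le C\alpha^{-a},\qquad
\Delta_i=(y_i,D_i,n_i,\alpha,\bz_i^\top\bet,\bx_i^\top\bbeta,\sigma_u^2).
\end{equation}
This bound treats $\alpha$ as given, and it holds whether or not the GVF fits. The model that WF actually use has a Gamma prior on $\alpha$ and flat priors on $(\bbeta,\sigma_u^2,\bet)$. They argue informally that a good GVF should lead to a large $\alpha$, but do not prove it.

Conditioning on the global parameter is common in this literature. It is done in the concentration inequalities of \cite{DG} and \cite{Boss}, and in the tail-robustness and super-efficiency theorems of \cite{Hamura}. For sparse Normal means, \cite{vdP} analyzed the Horseshoe posterior with a hyperprior on the global parameter. We do not know of a corresponding analysis of shrinkage factors for sampling variances.

In this paper we replace (\ref{WFbound}) by two-sided results for the full posterior. There are three main contributions. First, we show that $\kappa_i$ concentrates at one if and only if the lack of fit of the GVF vanishes, and we find the exponent of the rate for every bounded configuration of true variances. Second, when the ratios of the true variances to the Exp-GVF stay below $a$, we show that the posterior of $\alpha$ concentrates at an explicit sequence and obtain exact constants. The answer changes form at $a=2$, the value that WF recommend. Third, we show that for $a\ge2$ and a correct GVF the posterior mean of $\sigma_i^2$ has error of exact order $m^{-1/3}$. As preliminary results, we sharpen (\ref{WFbound}) itself and characterize posterior propriety.

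Several classical ideas enter the proofs. We use tests in the manner of \cite{Schwartz} and Kullback-Leibler projections in the manner of \cite{Berk}. The second-order score for overdispersion, which underlies Neyman's $C(\alpha)$ test, is treated by \cite{Cox} and \cite{Gu}. One tail computation follows the argument of \cite{Breiman}. \cite{Simpson} pointed out that a light-tailed prior on a degrees-of-freedom parameter keeps the posterior away from the base model, and the rate $m^{-1/3}$ quantifies that effect here.

Section \ref{sec:model} describes the model and states the concentration results. Section \ref{sec:proper} treats propriety, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} concludes. All proofs are in the supplementary material.

\section{Model and posterior concentration}\label{sec:model}

\subsection{Global-Local prior for the sampling variances}

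We study the model of WF, which adds to (\ref{FH}) and (\ref{Gam}) the priors
\begin{equation}\label{prior}
\begin{gathered}
\sigma_i^2\mid\omega_i,\alpha,\bet\sim{\rm IG}(\alpha\omega_i+1,\alpha\omega_iv_i),\qquad v_i=\exp(\bz_i^\top\bet),\\
\pi(\omega_i)=\frac{\omega_i^{a-1}(1+\omega_i)^{-(a+b)}}{B(a,b)},\qquad
\alpha\sim{\rm Ga}(a_\alpha,b_\alpha),\qquad \pi(\phi)\propto1,
\end{gathered}
\end{equation}
where $\phi=(\bbeta,\sigma_u^2,\bet)$ and $a,b,a_\alpha,b_\alpha>0$ are fixed. We write $\Data$ for the data from all areas. After $\theta_i$ is integrated out, the density of $(y_i,D_i)$ given $\sigma_i^2=s$ is
\[
g_i(s)=N(y_i\mid\bx_i^\top\bbeta,\sigma_u^2+s)\,{\rm Ga}(D_i\mid k_i,k_i/s).
\]

\subsection{Shrinkage factors given the hyperparameters}

Fix $\varepsilon\in(0,1)$, put $\xi_\varepsilon=n_i\varepsilon/\{2(1-\varepsilon)\}$, and define
\[
C_i(\varepsilon,\phi)=\frac1{B(a,b)}\int_0^{\xi_\varepsilon}\xi^{a-1}\int_0^\infty\frac{g_i(s)}{g_i(v_i)}\,{\rm IG}(s\mid\xi+1,\xi v_i)\,ds\,d\xi .
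\]
Proposition \ref{prop:cond} identifies the constant in (\ref{WFbound}) and gives a lower bound that is free of the data. It does not need the restriction $n_i/2>a$ that appears in the proof given by WF.

\begin{prop}\label{prop:cond}
Let $a,b>0$, $n_i\ge2$ and $D_i>0$.
\begin{enumerate}
\item[{\rm(i)}] As $\alpha\to\infty$, $\alpha^a\,\P(\kappa_i<\varepsilon\mid\Delta_i)\to C_i(\varepsilon,\phi)\in(0,\infty)$.
\item[{\rm(ii)}] For every $\Delta_i$, $\P(\kappa_i<\varepsilon\mid\Delta_i)\ge c(1+\alpha)^{-a}$, where $c>0$ depends only on $(a,b,n_i,\varepsilon)$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:cond}.\end{proof}

\subsection{Shrinkage factors under the full posterior}

We now let $m\to\infty$. The design and the true variances may change with $m$, subject to the following conditions with a fixed constant $M_0$.
\begin{enumerate}
\item[(C1)] $2\le n_i\le M_0$ and $|\bx_i|,|\bz_i|\le M_0$. The smallest eigenvalues of $m^{-1}\sum_i\bx_i\bx_i^\top$ and $m^{-1}\sum_i\bz_i\bz_i^\top$ are at least $1/M_0$.
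\item[(C2)] Under the true distribution $\P_0$, the areas are independent and follow (\ref{FH}) and (\ref{Gam}) with fixed $\bbeta_0$ and $\sigma_{u0}^2>0$, and with $\sigma_i^2=s_i\in[1/M_0,M_0]$.
\end{enumerate}
The $s_i$ are arbitrary constants, and need not follow the GVF or the prior. We measure the lack of fit of the GVF by least squares:
\[
\bet^\circ=\arg\min_{\bet}\sum_{i=1}^m(\log s_i-\bz_i^\top\bet)^2,\qquad
r_i=\log s_i-\bz_i^\top\bet^\circ,\qquad h_m=\frac1m\sum_{i=1}^mr_i^2 .
\]
We assume $a>1$. This is the range in which the marginal prior of $\sigma_i^2$ vanishes at the origin, as \cite{Hamura} and WF require. We write $\bar a=\min(a,2)$. The abbreviation w.h.p.\ means ``with $\P_0$-probability tending to one''. In statements about a single area, $i=i_m$ is any deterministic sequence of indices.

\subsubsection{General sampling variances}

Let $\ta_m$ be the unique positive solution of
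\begin{equation}\label{tilde}
\alpha^{-\bar a}=G_m(\alpha)+\frac\alpha m,\qquad\text{where}\quad
G_m(\alpha)=\frac1m\sum_{i=1}^mr_i^2\alpha^{-\gamma_i},\quad \gamma_i=\min(1,ae^{-r_i}).
\end{equation}
The three terms represent the likelihood lost by allowing heterogeneity where there is none, the likelihood gained where there is some, and the cost of the Gamma prior. If $h_m\to0$, then $\ta_m\to\infty$.

\begin{theorem}[Fully Bayesian concentration of the shrinkage factor]\label{thm:main}
Let $a>1$ and assume {\rm(C1)} and {\rm(C2)}. Then $\P(\kappa_i<\varepsilon\mid\Data)\to0$ in $\P_0$-probability if and only if $h_m\to0$. More precisely:
\begin{enumerate}
\item[{\rm(i)}] If $\liminf h_m>0$, there is $c>0$ such that $\min_i\P(\kappa_i<\varepsilon\mid\Data)\ge c$ w.h.p.
\item[{\rm(ii)}] If $h_m\to0$, then for every $\delta>0$ we have $\P(|\log\alpha/\log\ta_m-1|>\delta\mid\Data)\le\exp(-m^{1/5})$ w.h.p., and
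\[
\P(\kappa_i<\varepsilon\mid\Data)=\ta_m^{\,-a+o_P(1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsubsection{Exact constants}

According to (\ref{tilde}), an area has a larger effect on $\alpha$ once its variance exceeds $a$ times the Exp-GVF. We obtain exact constants when there are no such areas:
\begin{enumerate}
\item[(C3)] $\limsup_{m\to\infty}\max_ie^{r_i}<a$.
\end{enumerate}
Let $\KL_m(\phi)$ be the average over areas of the Kullback-Leibler divergence from the true density of $(y_i,D_i)$ to $g_i(v_i)$. Let $\phi^*=(\bbeta_0,\sigma_{u*}^2,\bet^*)$ be a minimizer, and put
\[
v_i^*=\exp(\bz_i^\top\bet^*),\quad \rho_i=\frac{v_i^*}{\sigma_{u*}^2+v_i^*},\quad
t_i=\frac{s_i}{v_i^*}-1,\quad t_i'=\rho_i\Big(\frac{\sigma_{u0}^2+s_i}{\sigma_{u*}^2+v_i^*}-1\Big),
\]
\[
H_m=\frac1{2m}\sum_{i=1}^m\Big\{\Big(k_it_i+\frac{t_i'}2\Big)^2+k_it_i^2+\frac{(t_i')^2}2\Big\},\quad
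J_m=\frac1{2m}\sum_{i=1}^m\Big\{\Big(k_i+\frac{\rho_i^2}2\Big)^2+k_i+\frac{\rho_i^4}2\Big\}.
\]
With $\tau(\alpha)=b/\{(a-1)\alpha\}$ and $l(\alpha)=\log\alpha\,(\log\log\alpha)^{a+1}$, define for $\alpha>e$
\begin{equation}\label{Km}
K_m(\alpha)=\begin{cases}
J_m\tau(\alpha)^2/2,& a\ge2,\\[1ex]
\displaystyle\frac{\Gamma(a+b)}{\Gamma(b)}\,\frac{m^{-1}\sum_i(k_i+\rho_i/2)}{\alpha^a\,l(\alpha)},&1<a<2.
\end{cases}
\end{equation}
When $h_m\to0$ and $m$ is large, the equation
\begin{equation}\label{alpham}
\bar aK_m(\alpha)=\tau(\alpha)H_m+b_\alpha\alpha/m
\end{equation}
has a unique solution $\alpha_m>e$.

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let $a>1$, assume {\rm(C1)--(C3)}, and let $h_m\to0$. For every $\delta>0$ we have $\P(|\alpha/\alpha_m-1|>\delta\mid\Data)\le\exp(-m^{1/5})$ w.h.p. Moreover,
\begin{align*}
\P(\kappa_i<\varepsilon\mid\Data)&=C_i(\varepsilon,\phi^*)\,\alpha_m^{-a}\{1+o_P(1)\},\\
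\E(1-\kappa_i\mid\Data)&=\frac{n_i}2\,\tau(\alpha_m)\{1+o_P(1)\},
\end{align*}
and
\begin{equation}\label{rates}
\frac1{\alpha_m}\asymp\begin{cases}
h_m+m^{-1/3},&a\ge2,\\
\{h_m\,l(1/h_m)\}^{1/(a-1)}+\{l(m)/m\}^{1/(a+1)},&1<a<2,
\end{cases}
\end{equation}
where $h_ml(1/h_m)$ is read as zero if $h_m=0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

The shrinkage that is missing at a finite $m$ determines the error of the Bayes estimator.

\begin{cor}\label{cor}
Let $a\ge2$, assume {\rm(C1)} and {\rm(C2)}, and let $s_i=\exp(\bz_i^\top\bet_0)$ for all $i$. Then
\[
\frac{\E(\sigma_i^2\mid\Data)}{s_i}-1=\Big\{\frac{b\,b_\alpha}{(a-1)J_m\,m}\Big\}^{1/3}
\Big[k_i\Big(\frac{D_i}{s_i}-1\Big)+\frac{\rho_i}2\Big\{\frac{(y_i-\bx_i^\top\bbeta_0)^2}{\sigma_{u0}^2+s_i}-1\Big\}+o_P(1)\Big].
\]
\end{cor}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

The estimator is thus consistent although $n_i$ is bounded. Its rate is slower than the rate $m^{-1/2}$ obtained by regressing the bias-corrected $\log D_i$ on $\bz_i$ when the GVF is known to be correct.

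\section{Posterior propriety}\label{sec:proper}

Theorem 3.1 of WF asserts propriety when $m>p+2$ and each GVF covariate has a constant sign. Our proofs use the following characterization.

\begin{theorem}\label{thm:proper}
Let $n_i\ge2$ and $D_i>0$ for all $i$. In {\rm(\ref{prior})}, let $(\alpha,\omega_1,\dots,\omega_m)$ have any proper prior. The posterior is proper if and only if $m>p+2$, the $\bx_i$ span $\mathbb R^p$, and the $\bz_i$ span $\mathbb R^q$.
\end{theorem}
\begin{proof}See Appendix \ref{app:proper}.\end{proof}

The sign condition is therefore unnecessary, and centered covariates are allowed. The spanning conditions, which WF do not list, are needed. For example, $\bz_i=(1,\log n_i)^\top$ gives an improper posterior when all sample sizes are equal.

\section{Examples}\label{sec:examples}

\subsection{A correct GVF}

Case 1 in the simulations of WF has $h_m=0$ and $(a,b,b_\alpha)=(2,1/2,1)$. Theorem \ref{thm:exact} gives $\alpha_m=(mJ_m/4)^{1/3}$, so $\P(\kappa_i<\varepsilon\mid\Data)$ has exact order $m^{-2/3}$. The hyperparameter $b_\alpha$ affects the leading constant however large $m$ is, whereas $a_\alpha$ does not.

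\subsection{Small departures in many areas}

Let $\max_i|r_i|\to0$ and $h_m\asymp m^{-\vartheta}$ with $\vartheta>0$. Then $\E(1-\kappa_i\mid\Data)=m^{-w+o_P(1)}$, where
\[
w=\min(\vartheta,1/3)\ \text{ if }a\ge2,\qquad w=\min\{\vartheta/(a-1),1/(a+1)\}\ \text{ if }1<a<2.
\]
The second exponent is always the larger. Once $\alpha$ is learned from the data, lowering $a$ below 2 therefore \emph{increases} the expected shrinkage in this regime. The conditional bound (\ref{WFbound}) suggests the opposite.

\subsection{Large departures in a few areas}

Let $s_i=\lambda\exp(\bz_i^\top\bet_0)$ in $\lfloor m^{1-\vartheta}\rfloor$ areas, where $\lambda>1$ and $0<\vartheta<1$, and let $s_i=\exp(\bz_i^\top\bet_0)$ elsewhere. Then $\bet^\circ-\bet_0=O(m^{-\vartheta})$, $h_m\asymp m^{-\vartheta}$, and (\ref{tilde}) gives
\[
\frac{\log\ta_m}{\log m}\to\min\Big\{\frac1{\bar a+1},\ \frac{\vartheta}{\bar a-\min(1,a/\lambda)}\Big\}.
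\]
For $a=2$ and $\vartheta=1/4$, the probability $\P(\kappa_i<\varepsilon\mid\Data)$ is $m^{-1/2+o_P(1)}$ if $\lambda\le2$ and $m^{-1/3+o_P(1)}$ if $\lambda=4$. For every $\lambda>a$ and small $\vartheta$, the exponent differs from that given by (\ref{rates}). Hence the number $a$ in (C3) cannot be increased.

\section{Conclusions}\label{sec:conclusions}

The full posterior of the GL model shrinks completely toward the Exp-GVF exactly when the GVF fits asymptotically. The speed depends on the lack of fit, on the areas whose variance exceeds $a$ times the Exp-GVF, and on the Gamma prior for $\alpha$. For $a\ge2$ that prior prevents $\alpha$ from growing faster than $m^{1/3}$.

Our large-$m$ results assume bounded sample sizes and $a>1$, and without (C3) they give the exponent but not the leading constant. Corollary \ref{cor} suggests considering heavier-tailed priors for $\alpha$, which we have not analyzed.

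\clearpage
\appendix

\section{Supplementary Material}

Appendices \ref{app:cond} and \ref{app:proper} prove Proposition \ref{prop:cond} and Theorem \ref{thm:proper}. Appendix \ref{app:one} expands the expected log-likelihood of one area, and Appendix \ref{app:many} reduces posterior probabilities to a maximization problem. These are combined in Appendices \ref{app:main} and \ref{app:exact} to prove the main results.

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. When a single area is considered, we drop its index and write
\[
\mu=\bx^\top\bbeta,\quad A=\sigma_u^2,\quad \rho=\frac v{A+v},\quad U=\frac{kD}v,\quad Z=\frac{(y-\mu)^2}{2(A+v)},\quad Q=U+Z.
\]
Put $\xi=\alpha\omega$ and $\Lambda=\sigma^2/v$. Given $\alpha$, the prior is
\begin{equation}\label{pia}
\Lambda\mid\xi\sim{\rm IG}(\xi+1,\xi),\qquad
\pi_\alpha(\xi)=\frac{\alpha^{-a}\xi^{a-1}}{B(a,b)}(1+\xi/\alpha)^{-(a+b)}.
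\end{equation}
Unless data appear in the conditioning, $\E$ and $\P$ refer to this distribution. Write $g=g(v)$ and $\lambda_\rho=1-\rho+\rho\lambda$, and define
\[
L(\lambda)=\frac{g(v\lambda)}{g(v)}=\lambda^{-k}\lambda_\rho^{-1/2}\exp\{U(1-1/\lambda)+Z(1-1/\lambda_\rho)\},\qquad R=\E L(\Lambda).
\]
The density of $(y,D)$ given $(\phi,\alpha)$ is $f=gR$. We write $\E_g$ and $\P_g$ for expectation and probability under $g$, and $\|\cdot\|_j$ for the norm of $L^j(g)$. The following facts are used repeatedly.
\begin{itemize}
\item Under $g$, $U\sim{\rm Ga}(k,1)$ and $Z\sim{\rm Ga}(1/2,1)$ are independent. Under $gL(\lambda)$, they are scaled by $\lambda$ and $\lambda_\rho$, respectively.
\item $L(\lambda)\le e^Q$ for $\lambda\ge1$, and $L(\lambda)\le e^Q\lambda^{-n/2}e^{-U/\lambda}$ for $\lambda<1$. Hence, for fixed $j\ge0$,
\begin{equation}\label{supL}
\sup_\lambda\lambda^{-j}L(\lambda)\le Ce^Q(1+U^{-j-n/2}).
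\end{equation}
\end{itemize}
``Locally uniformly'' means uniformly for $(U,Z,\rho)$ in compact subsets of $(0,\infty)\times[0,\infty)\times[0,1]$. Under (C1), $k$ takes finitely many values, so uniformity in $k$ is automatic.

\subsection{Proof of Proposition \ref{prop:cond}}\label{app:cond}

\begin{proof}
Let $R_\xi=\E\{L(\Lambda)\mid\xi\}$. Then
\[
\P(\kappa<\varepsilon\mid\Delta)=R^{-1}\int_0^{\xi_\varepsilon}R_\xi\,\pi_\alpha(\xi)\,d\xi .
\]
As $\alpha\to\infty$, $\Lambda\to1$ in probability. Since $L$ is bounded and continuous, $R\to1$. Part (i) follows from (\ref{pia}) by dominated convergence. By (\ref{supL}), the convergence is locally uniform, and the limit is a positive continuous function of $(U,Z,\rho)$.

For Part (ii), we claim that $R_{\xi'}\le CR_\xi$ whenever $\xi'\ge\xi_\varepsilon$ and $\xi\in[\xi_\varepsilon/4,\xi_\varepsilon/2]$, with $C$ depending only on $(n,\varepsilon)$. The density of $\Lambda$ given $\xi$ is
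\[
\frac{\xi^\xi e^{-\xi}}{\Gamma(\xi)}\,\lambda^{-2}\exp\{-\xi(1/\lambda-1+\log\lambda)\},
\]
and its first factor is at most $\sqrt\xi$. For $\lambda\notin[1/2,2]$, the ratio of the densities at $\xi'$ and $\xi$ is therefore at most $C\sqrt{\xi'}e^{-c\xi'}\le C$. Also, $\lambda^{n/2}L(\lambda)$ is increasing, so $\sup_{[1/2,2]}L\le8^{n/2}\inf_{[2,4]}L\le CR_\xi$. This proves the claim.

The posterior odds of $\{\xi<\xi_\varepsilon\}$ are thus at least
$c\,\P(\xi_\varepsilon/4\le\xi\le\xi_\varepsilon/2)/\P(\xi\ge\xi_\varepsilon)$.
For $\alpha\le1$ both probabilities are of order $\alpha^b$, and for $\alpha\ge1$ the numerator is at least $c\alpha^{-a}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proper}}\label{app:proper}

\begin{proof}
Write $\sigma_i^2=v_i\Lambda_i$. The prior of $(\Lambda_1,\dots,\Lambda_m)$ is proper and does not depend on $\phi$. The normalizing constant is the prior expectation of $\int\prod_ig_i(v_i\Lambda_i)\,d\phi$.

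Assume the three conditions. Choose $p$ areas with linearly independent $\bx_i$, and three further areas. Bound the Normal factors of these three by $(A+\sigma_i^2)^{-1/2}$, and those of the unchosen areas by $(\sigma_i^2)^{-1/2}$. The first $p$ Normal factors integrate over $\bbeta$ to the reciprocal of an absolute determinant. By H\"older's inequality, the product of the three bounds integrates over $A$ to at most $2\prod(\sigma_i^2)^{-1/6}$. We are left with $C\prod_i\chi_i(v_i\Lambda_i)$, where
\[
\chi_i(s)=s^{-j_i}\,{\rm Ga}(D_i\mid k_i,k_i/s),\qquad j_i\in\{0,1/6,1/2\}.
\]
Each $\chi_i$ is bounded and satisfies $\int\chi_i(s)\,ds/s<\infty$. Choose $q$ areas with linearly independent $\bz_i$, use their $\bz_i^\top\bet$ as coordinates, and bound the other $\chi_i$ by their suprema. The integral over $\bet$ then has a finite bound that does not depend on the $\Lambda_i$. This proves sufficiency. Note that the bound depends only on the two determinants, the $k_i$ and, continuously, the $D_i$.

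If a spanning condition fails, the integrand is positive and constant along a direction of $\bbeta$ or $\bet$, so the integral is infinite. Finally, fix the $\sigma_i^2$. For large $A$, the integral of the Normal factors over $|\bbeta|\le\sqrt A$ is at least $cA^{(p-m)/2}$. This is not integrable at infinity if $m\le p+2$.
\end{proof}

\subsection{The marginal likelihood of one area}\label{app:one}

From now on $a>1$ and $\alpha\ge1$. Put $\tau=\tau(\alpha)=\E(1/\xi)$. Then
\begin{equation}\label{mom}
\E\Lambda=1,\qquad \E\Lambda^{-1}=1+\tau,\qquad \E\{(\Lambda-1)^2/\Lambda\}=\tau.
\end{equation}
Define
\[
\mathcal O=\{|\Lambda-1|>1/(4a)\},\quad R_o=\E\{L(\Lambda);\mathcal O\},\quad F=(1+Q)^2e^{Q/(4a)},\quad S=L''(1)/2.
\]
The score $S$ is a quadratic polynomial in $(U,Z)$ with bounded coefficients. In this subsection, limits are taken as $\alpha\to\infty$ and are uniform in $\rho$.

\begin{lemma}\label{lem:R}
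\begin{enumerate}
\item[{\rm(i)}] $\E(\Lambda+\Lambda^{-1};\mathcal O)\le C\alpha^{-a}$.
\item[{\rm(ii)}] Locally uniformly, $R=1+\tau S+o(\tau)$ and $\E\{\Lambda L(\Lambda)\}=1+\tau\{S+L'(1)\}+o(\tau)$.
\item[{\rm(iii)}] $e^{-\tau Q}\le R\le1+C\tau F+R_o$.
\item[{\rm(iv)}] $\|\log R\|_a\le C\tau$, and $\|\log R-\tau S\|_{a'}=o(\tau)$ for $1\le a'<a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E(\Lambda+\Lambda^{-1}\mid\xi)=2+1/\xi$. For $\xi\ge2$, the conditional second moments of $\Lambda$ and $\Lambda^{-1}$ are bounded, and Chernoff's bound gives $\P(\mathcal O\mid\xi)\le Ce^{-c\xi}$. Hence $\E(\Lambda+\Lambda^{-1};\mathcal O\mid\xi)\le C(1+1/\xi)e^{-c\xi}$ for all $\xi$. Integrate this against (\ref{pia}), using $a>1$. The argument works with any positive number in place of $1/(4a)$.

(ii) By (\ref{mom}) and the last remark, the probability measure $\tau^{-1}\lambda^{-1}(\lambda-1)^2\,\P(\Lambda\in d\lambda)$ converges to the point mass at one. For $\chi(\lambda)=L(\lambda)$ or $\lambda L(\lambda)$, write
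\[
\chi(\lambda)=1+\chi'(1)(\lambda-1)+\tilde\chi(\lambda)(\lambda-1)^2/\lambda .
\]
Locally uniformly, $\tilde\chi$ is bounded and tends to $\chi''(1)/2$ as $\lambda\to1$. Taking expectations gives both claims.

(iii) By Jensen's inequality, $\log R\ge\E\log L(\Lambda)$, $\E\log\Lambda\le0$ and $\E\log\Lambda_\rho\le0$. By convexity, $1/\Lambda_\rho\le1-\rho+\rho/\Lambda$. The lower bound now follows from (\ref{mom}). For $|\lambda-1|\le1/(4a)$ we have $|L''(\lambda)|\le CF$. Taylor's formula on $\mathcal O^c$ gives the upper bound, because $\E\{(\Lambda-1)^2;\mathcal O^c\}\le C\tau$ and $|\E(\Lambda-1;\mathcal O^c)|=|\E(\Lambda-1;\mathcal O)|\le C\alpha^{-a}$.

(iv) By (iii), $|\log R|\le C\tau F+aR_o^{1/a}$. Here $F\in L^a(g)$ and $\E_gR_o=\P(\mathcal O)\le C\tau^a$, which proves the first claim. The second follows from the first and (ii) by uniform integrability.
\end{proof}

Let $\psi(x)=x-1-\log x$. Since $\E_gR=1$, the Kullback-Leibler divergence from $g$ to $f$ is $K=-\E_g\log R=\E_g\psi(R)$. The next lemma is the source of the transition at $a=2$.

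\begin{lemma}\label{lem:K}
We have $\E_g\{(1+Q)\psi(R)\}\le C\alpha^{-\bar a}$, and
\[
K\sim\begin{cases}
\{(k+\rho^2/2)^2+k+\rho^4/2\}\,\tau^2/4,&a\ge2,\\[.5ex]
\dfrac{\Gamma(a+b)}{\Gamma(b)}\,\dfrac{k+\rho/2}{\alpha^al(\alpha)},&1<a<2.
\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a tail estimate.} We show that, as $\alpha,T\to\infty$,
\begin{equation}\label{tail}
\E_g(R_o;Q>T)\sim\frac{\Gamma(a+1)}{B(a,b)}\,\frac{(k+\rho/2)\,\alpha^{-a}}{T(\log T)^{a+1}}.
\end{equation}
Put $\chi_\alpha(x)=\alpha^a\P(\mathcal O,\Lambda>x)$ and $w(x)=x^{-1}\{\log(e+x)\}^{-a-1}$. Since $\xi/\Lambda\sim{\rm Ga}(\xi+1,1)$,
\[
e^{-\xi/x}\frac{(\xi/x)^{\xi+1}}{\Gamma(\xi+2)}\le\P(\Lambda>x\mid\xi)\le\frac{(\xi/x)^{\xi+1}}{\Gamma(\xi+2)}.
\]
The quantity $\xi^\xi/\Gamma(\xi+2)$ is at most $e^\xi$ and tends to one as $\xi\to0$. For $x\ge e^2$, integrate against (\ref{pia}) and rescale $\xi$ by $\log x$. This gives $\chi_\alpha(x)\le Cw(x)$ and, by dominated convergence, $\chi_\alpha(x)/w(x)\to\Gamma(a+1)/B(a,b)$ as $\alpha,x\to\infty$. By Lemma \ref{lem:R}(i), the bound also holds for $x<e^2$.

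Let $(U,Z)$ have its distribution under $g$, independently of $\Lambda$, and put $U_\rho=U+\rho Z$. The left side of (\ref{tail}) is the probability of $\mathcal O\cap\{\Lambda U_\rho+(1-\rho)Z>T\}$. After multiplication by $\alpha^a$, it lies between
\[
\E_g\chi_\alpha(T/U_\rho)\quad\text{and}\quad \E_g\chi_\alpha\{(T-\sqrt T)/U_\rho\}+C\,\P_g(Z>\sqrt T).
\]
The ratio $w(T/U_\rho)/w(T)$ tends to $U_\rho$ and is at most $Q\{2\log(e+Q)\}^{a+1}$. Dominated convergence and $\E_gU_\rho=k+\rho/2$ give (\ref{tail}).

\emph{Step 2: upper bounds.} If $R<1$, then $\psi(R)\le(\log R)^2/2\le\tau^2Q^2/2$. If $R\ge1$, then $\psi(R)\le\min\{R-1,(R-1)^2\}$. Lemma \ref{lem:R}(iii) therefore gives
\[
\psi(R)\le C\tau^2F^2+4\min(R_o,R_o^2).
\]
This proves the first assertion, since $\E_g\{(1+Q)R_o\}\le C\E(1+\Lambda;\mathcal O)$.

Fix $0<\iota<1/(4a)$ and put $T_\pm=(1\pm\iota)a\log\alpha$. The same inequalities give $\psi(R)\le C\tau^2F^2+\Xi$, where
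\[
\Xi=4R_o^{1+1/(2n)}1\{Q\le T_-\}+(C\tau F+R_o)1\{Q>T_-\}.
\]
On $\{Q\le T_-\}$, (\ref{supL}) gives $R_o\le C\alpha^{-a\iota}(1+U^{-n/2})$. Also, since $k\ge1/2$,
\[
\E_g\{R_o(1+U^{-1/4})\}\le C\E(1+\Lambda^{-1/4};\mathcal O)\le C\alpha^{-a}.
\]
The first term of $\Xi$ thus has expectation $O(\alpha^{-a-a\iota/(2n)})$. As $Q\sim{\rm Ga}(n/2,1)$ under $g$, we also have $\tau\E_g(F;Q>T_-)\le\alpha^{-a-1/2+o(1)}$. By (\ref{tail}),
\begin{equation}\label{Xi}
\E_g\Xi\sim\E_g(R_o;Q>T_-)=o(\alpha^{-a}).
\end{equation}

\emph{Step 3: the case $a\ge2$.} By (\ref{Xi}), $K=\E_g\min\{\psi(R),C\tau^2F^2\}+o(\tau^2)$ for any large $C$. Lemma \ref{lem:R}(ii) and dominated convergence give $K\sim\tau^2\E_gS^2/2$. For small $x,x'$, direct integration gives
\[
\E_g\{L(1+x)L(1+x')\}=(1-xx')^{-k}(1-\rho^2xx')^{-1/2}.
\]
The coefficient of $(xx')^2$ is $\E_gS^2=\{(k+\rho^2/2)^2+k+\rho^4/2\}/2$.

\emph{Step 4: the case $a<2$.} Now $\tau^2$ is negligible, so $K\le\{1+o(1)\}\E_g(R_o;Q>T_-)$. For the lower bound, let $P_1=\P_g(Q>T_+)$ and $P_2=\E_g(R;Q>T_+)$. Then $P_1=\alpha^{-a(1+\iota)+o(1)}$, so $P_2/P_1\to\infty$ by (\ref{tail}). Since $\psi$ is nonnegative and convex,
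\[
K\ge P_1\psi(P_2/P_1)\sim P_2\ge\E_g(R_o;Q>T_+).
\]
Apply (\ref{tail}), let $\iota\to0$, and use $\Gamma(a+1)/\{aB(a,b)\}=\Gamma(a+b)/\Gamma(b)$.
\end{proof}

Next let $g_0$ be the true density of the area, with parameters $(\mu_0,A_0,s)$ in place of $(\mu,A,v)$, and let $\E_0$ denote expectation under it. Put
\[
d^2=(\mu-\mu_0)^2+(A-A_0)^2+\log^2(s/v),\qquad
\bar\lambda=\max\Big\{1,\frac sv,\frac{A_0+s}{A+v}\Big\}.
\]

\begin{lemma}\label{lem:E0}
Fix $\iota>0$. The following hold uniformly when both parameter triples lie in a compact subset of $\mathbb R\times[0,\infty)\times(0,\infty)$.
\begin{enumerate}
\item[{\rm(i)}] $\E_0S=O(d^2)$, and its gradient in $(\mu,A,v)$ is $O(d)$. If $\mu=\mu_0$, then
\[
\E_0S=\{(kt+t'/2)^2+kt^2+(t')^2/2\}/2\ \ge\ cd^2,
\]
where $t=s/v-1$ and $t'=\rho\{(A_0+s)/(A+v)-1\}$.
\item[{\rm(ii)}] If $0<\gamma\le2$ and $\gamma\bar\lambda\le a-\iota$, then $\E_0(\log R)^2\le C\tau^\gamma$. If also $\gamma\le1$, then $\E_0|\log R|\le C\tau^\gamma$. Without any restriction on $\bar\lambda$, $\E_0|\log R|\to0$.
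\item[{\rm(iii)}] If $\bar\lambda\le a-\iota$, then $\E_0\log R=\tau\E_0S-K+o(\tau d^2+K)$.
\item[{\rm(iv)}] $\E_0\log R\ge\tau\{\E_0S-o(1)\}$ and $\E_0\log R\ge c\alpha^{-av/s-\iota}-C\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every score $\dot\ell$ of $g$ with respect to $(\mu,A,v)$ is a linear combination of $y-\mu$, $U-k$ and $Z-1/2$. Hence $\E_g\{\dot\ell L(\lambda)\}$ is a multiple of $\lambda-1$. Together with $\E_gL(\lambda)=1$ and $\E\Lambda=1$, this gives
\begin{equation}\label{orth}
\E_gS=\E_g(\dot\ell S)=\E_g(\dot\ell R)=0.
\end{equation}
Moreover, $g_0/g\le C\exp\{(1-1/\bar\lambda)Q+C\sqrt Q\}$. With $Y=1+Q+|\log U|$, it follows that
\begin{equation}\label{holder}
\|Y^2g_0/g\|_{j/(j-1)}\le C\qquad\text{whenever }1/\bar\lambda-1/j\text{ is at least a fixed positive number}.
\end{equation}

(i) The function $\E_0S$ is smooth in the two triples. By (\ref{orth}), it vanishes when they coincide, and so does its gradient in the true triple. Its gradient in the fitted triple therefore vanishes there too, which gives both orders. If $\mu=\mu_0$, direct integration gives $\E_0L(1+x)=(1-tx)^{-k}(1-t'x)^{-1/2}$ for small $x$, and $\E_0S$ is the coefficient of $x^2$. In this case $t^2+(t')^2\asymp d^2$.

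(ii) By (\ref{supL}) and Lemma \ref{lem:R}(iii), $|\log R|\le CY$. Each of the two expectations is therefore at most $C\E_g(|\log R|^\gamma Y^2g_0/g)$. Apply H\"older's inequality, (\ref{holder}) with $j=a/\gamma$, and Lemma \ref{lem:R}(iv). The last claim follows by taking $\gamma$ and $\iota$ small, since $\bar\lambda$ is bounded.

(iii) Move the parameters linearly from $(\mu,A,v)$ at $x=0$ to $(\mu_0,A_0,s)$ at $x=1$. Let $g^{(x)}$ be the resulting density and put $\chi(x)=\int(\log R-\tau S)g^{(x)}$. By (\ref{orth}), $\chi(0)=-K$ and $\chi'(0)=-\E_g\{\dot\ell\,\psi(R)\}$ for a score with $|\dot\ell|\le Cd(1+Q)$. Since $\bar a>1$, Lemma \ref{lem:K} gives
\[
|\chi'(0)|\le Cd\alpha^{-\bar a}=o(d\sqrt{\tau K})=o(\tau d^2+K).
\]
Furthermore, $|\partial_x^2g^{(x)}|\le Cd^2Y^2g^{(x)}$, and (\ref{holder}) holds for $g^{(x)}$ with the same $\bar\lambda$. With $j=a-\iota/2$, Lemma \ref{lem:R}(iv) gives
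\[
\sup_{0\le x\le1}|\chi''(x)|\le Cd^2\|\log R-\tau S\|_j=o(\tau d^2).
\]
Taylor's formula proves the claim.

(iv) The function $\tau^{-1}\log R+Q$ is nonnegative and converges locally uniformly to $S+Q$. Restricting its expectation to a large compact set proves the first bound.

For the second, fix $T>1$. Restricting (\ref{pia}) to $\xi\in[1,2]$ gives $\P(T\le\Lambda\le2T)\ge c\alpha^{-a}$, so $R\ge c\alpha^{-a}e^{(1-1/T)U}$. Thus $\log R\ge1$ when $U\ge(a\log\alpha+C)/(1-1/T)$. Under $g_0$ we have $vU/s\sim{\rm Ga}(k,1)$, so this event has probability at least $c\alpha^{-av/s-\iota}$ if $T$ is large. On its complement, use $\log R\ge-\tau Q$.
\end{proof}

\subsection{Reduction to a maximization problem}\label{app:many}

Assume (C1) and (C2). We restore the area index, write $g_{i,\phi}=g_i(v_i)$, and let $\Pi$ be the posterior of $(\phi,\alpha)$. Then $\Pi(E)$ is proportional to
\[
\mathcal I(E)=\int_E\prod_{i=1}^m\frac{f_i}{g_{0i}}\,\pi(\alpha)\,d\phi\,d\alpha .
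\]
By (C1), there is $\delta_0>0$ such that, for all $\bbeta$ and $\bet$,
\begin{equation}\label{design}
\#\{i:|\bx_i^\top\bbeta|\ge\delta_0|\bbeta|\}\ge\delta_0m,\qquad
\#\{i:|\bz_i^\top\bet|\ge\delta_0|\bet|\}\ge\delta_0m.
\end{equation}
The divergence from $g_0$ to $g$ in one area is
\begin{equation}\label{KLone}
k\,\psi\Big(\frac sv\Big)+\frac12\,\psi\Big(\frac{A_0+s}{A+v}\Big)+\frac{(\mu-\mu_0)^2}{2(A+v)}.
\end{equation}
By (\ref{design}), $\KL_m(\phi)\to\infty$ as $|\phi|\to\infty$, uniformly in $m$. Thus a minimizer $\phi^*$ over $A\ge0$ exists and is bounded, and its first component is $\bbeta_0$. The point $\phi^\circ=(\bbeta_0,\sigma_{u0}^2,\bet^\circ)$, the residuals $r_i$ and $h_m$ are bounded as well. Define
\[
\Phi=\{|\bbeta|\le M,\ 0\le A\le M,\ |\bet|\le M\},\qquad \Omega=\Phi\times[1,m^2],
\]
where $M>1+\sup_m\max(|\phi^*|,|\phi^\circ|)$. On $\Phi$, (\ref{KLone}) and the orthogonality of least squares residuals give
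\begin{equation}\label{KLd}
\KL_m(\phi)\asymp\frac1m\sum_id_i^2\asymp h_m+|\phi-\phi^\circ|^2.
\end{equation}
Hence $|\phi^*-\phi^\circ|^2\le Ch_m$. By Lemma \ref{lem:E0}(i), $H_m$ is the value of $m^{-1}\sum_i\E_0S_i$ at $\phi^*$, and $H_m\asymp h_m$.

\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item[{\rm(i)}] For each $\alpha_1>0$ there is $c>0$ such that $\mathcal I(\alpha\le\alpha_1)\le e^{-cm}$ w.h.p.
\item[{\rm(ii)}] For each $C_1>0$ and all large $M$, $\mathcal I(\{\alpha\ge1\}\setminus\Omega)\le e^{-C_1m}$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
By (C1) and the Cauchy-Binet formula, some $p$ of the $\bx_i$, and some $q$ of the $\bz_i$, have absolute determinant at least $c$. Let $I$ consist of these areas and three more. By Appendix \ref{app:proper}, the measure $\prod_{i\in I}(f_i/g_{0i})\pi(\alpha)\,d\phi\,d\alpha$ has total mass $W=O_P(1)$. For an event $\mathcal E$ determined by the areas outside $I$, Fubini's theorem gives
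\[
\E_0\{1_{\mathcal E}\,\mathcal I(E)\mid(y_i,D_i)_{i\in I}\}\le W\sup_{(\phi,\alpha)\in E}\P_{\phi,\alpha}(\mathcal E),
\]
where $\P_{\phi,\alpha}$ has density $\prod_if_i$. By Markov's inequality, it suffices to find events that hold w.h.p.\ and make the supremum exponentially small.

(i) Let $\mathrm j=\sqrt{-1}$ and $T_i={\rm Re}(D_i^{\mathrm j}/\E_0D_i^{\mathrm j})$. These variables have $\P_0$-mean one. They are uniformly bounded because $|\E_0D_i^{\mathrm j}|=|\Gamma(k_i+\mathrm j)|/\Gamma(k_i)>0$. Under $\P_{\phi,\alpha}$, $D_i$ is the product of $v_i\Lambda_i$ and an independent ${\rm Ga}(k_i,k_i)$ variable, so the mean of $T_i$ is at most $|\E\Lambda^{\mathrm j}|$.

For $\xi\le1$, $|\E(\Lambda^{\mathrm j}\mid\xi)|=|\Gamma(\xi+1-\mathrm j)|/\Gamma(\xi+1)$ is bounded away from one. For $\alpha\le\alpha_1$, $\P(\xi\le1)\ge\P(\omega\le1/\alpha_1)>0$. Hence $|\E\Lambda^{\mathrm j}|\le1-2c$ for all $\alpha\le\alpha_1$. Let $\mathcal E$ be the event that the average of the $T_i$ over $i\notin I$ exceeds $1-c$, and apply Hoeffding's inequality.

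(ii) Choose a box $\mathcal B=[-T,T]\times[1/T,T]$ with $\P_0\{(y_i,D_i)\notin\mathcal B\}\le\delta_0/4$ for all $i$. Let $\mathcal E$ be the event that at most $\delta_0m/2$ of the areas outside $I$ miss $\mathcal B$. It holds w.h.p.

Let $\alpha\ge1$ and $\phi\notin\Phi$. Then at least $\delta_0m$ areas fall in $\mathcal B$ with $\P_{\phi,\alpha}$-probability at most $\iota_M$, where $\iota_M\to0$ as $M\to\infty$. If $A>M$, this holds because the density of $y_i$ is at most $M^{-1/2}$. If $|\bbeta|>M$, it follows from (\ref{design}) because that density is at most $1/|y_i-\bx_i^\top\bbeta|$. If $|\bet|>M$, it follows from (\ref{design}) because $\log D_i-\bz_i^\top\bet$ is tight uniformly in $\alpha\ge1$, by (\ref{mom}).

Therefore $\P_{\phi,\alpha}(\mathcal E)\le2^m\iota_M^{\delta_0m/3}\le e^{-(C_1+1)m}$ for large $M$ and $m$. Finally, $\E_0\mathcal I\{\Phi\times(m^2,\infty)\}\le Ce^{-b_\alpha m^2/2}$.
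\end{proof}

On $\Omega$, define
\[
X_i=\log\frac{f_i}{g_{i,\phi^*}},\qquad \ell=\frac1m\sum_iX_i,\qquad V=\frac1m\sum_i\E_0X_i^2,\qquad \Psi=\ell-\frac{b_\alpha\alpha}m .
\]
All four are functions of $(\phi,\alpha)$, and
\begin{equation}\label{Eell}
\E_0\ell=\KL_m(\phi^*)-\KL_m(\phi)+\frac1m\sum_i\E_0\log R_i.
\end{equation}

\begin{lemma}\label{lem:dev}
For fixed $M$, $V$ is bounded. Moreover, w.h.p., simultaneously for all points of $\Omega$ and all measurable $E\subset\Omega$,
\begin{align}
|\ell-\E_0\ell|&\le C\{(V\log m/m)^{1/2}+(\log m)^2/m\},\label{dev}\\
\Pi(E)&\le m^C\exp\{-m(\sup\nolimits_\Omega\Psi-\sup\nolimits_E\Psi)\}.\label{laplace}
\end{align}
Also, $m^{-1}\log\mathcal I(\Omega)\ge-C_2h_m-o_P(1)$, where $C_2$ does not depend on $M$.
\end{lemma}

\begin{proof}
Put $Y_i=1+y_i^2+D_i+|\log D_i|$, so that $\E_0e^{cY_i}\le C$. By (\ref{supL}) and Lemma \ref{lem:R}(iii), $|X_i|\le CY_i$ on $\Omega$. We have $|\nabla_\phi\log g_i(v_i\lambda)|\le CY_i(1+\lambda^{-2})$, so (\ref{supL}) and $R\ge e^{-\tau Q}$ give $|\nabla_\phi X_i|\le e^{CY_i}$. By (\ref{pia}), $|\partial_\alpha X_i|\le a+b$.

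Let $\tilde X_i=X_i1\{Y_i\le C_0\log m\}$ with $C_0$ large. W.h.p., $\tilde X_i=X_i$ for all $i$, and the truncation changes each mean by $O(1/m)$. Each $\tilde X_i$ is bounded by $C\log m$ and is Lipschitz on $\Omega$ with constant $m^C$. Apply Bernstein's inequality at each point of a net of mesh $m^{-C-3}$. The net has polynomially many points, so a union bound and the Lipschitz property give (\ref{dev}).

On the same event, $m\Psi$ is Lipschitz with a constant polynomial in $m$. The integrand of $\mathcal I$ is proportional to $\alpha^{a_\alpha-1}e^{m\Psi}$. The volume of $\Omega$ and the factor $\alpha^{\pm(a_\alpha-1)}$ are polynomially bounded. Integrating over a polynomially small neighborhood of a maximizer shows that $\mathcal I(\Omega)$ is at least $m^{-C}$ times the supremum of its integrand. This proves (\ref{laplace}).

Evaluating the integrand at $(\phi^\circ,\sqrt m)$ and using $R_i\ge e^{-\tau Q_i}$, we obtain from Chebyshev's inequality that $m^{-1}\log\mathcal I(\Omega)\ge-\KL_m(\phi^\circ)-o_P(1)$. Finally, $\KL_m(\phi^\circ)\le C_2h_m$.
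\end{proof}

We now fix $M$ such that Lemma \ref{lem:tests}(ii) holds with $C_1=C_2\sup_mh_m+2$. Then
\begin{equation}\label{outside}
\Pi(\{\alpha\ge1\}\setminus\Omega)\le e^{-m}\quad\text{w.h.p.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The areas are independent given $(\phi,\alpha)$, so
\begin{equation}\label{mix}
\P(\kappa_i<\varepsilon\mid\Data)=\int\P(\kappa_i<\varepsilon\mid\Delta_i)\,d\Pi .
\end{equation}
The equivalence follows from Part (ii) and from Part (i) applied along subsequences.

\begin{proof}[Proof of Part (i)]
Here $H_m\ge c$ for large $m$. By (\ref{Eell}) and the first bound in Lemma \ref{lem:E0}(iv), there are fixed $\alpha_1\ge1$ and $c_1>0$ with $\E_0\ell(\phi^*,\alpha_1)\ge2c_1$. By Lemma \ref{lem:E0}(ii) and the definition of $\phi^*$, there is a fixed $\alpha_2\ge1$ such that $\E_0\ell\le c_1$ on $\Omega\cap\{\alpha>\alpha_2\}$. It follows from (\ref{dev}), (\ref{laplace}) and (\ref{outside}) that $\Pi(\alpha>\alpha_2)\to0$ in probability. Proposition \ref{prop:cond}(ii) and (\ref{mix}) finish the proof.
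\end{proof}

\begin{proof}[Proof of Part (ii)]
\emph{Step 1: localization.} Write $d_*=|\phi-\phi^*|$ and $\mathcal N_\delta=\{d_*\le\delta,\ 1/\delta\le\alpha\le m^2\}$. We claim that for every small $\delta>0$ there is $c>0$ with
\begin{equation}\label{local}
\Pi(\mathcal N_\delta^c)\le e^{-cm}\quad\text{w.h.p.}
\end{equation}
By (\ref{KLd}), (\ref{Eell}) and Lemma \ref{lem:E0}(ii), we can choose $\alpha_1\ge1/\delta$ so that $\E_0\ell\le-c\delta^2$ on $\Omega\cap\{d_*>\delta,\alpha>\alpha_1\}$ for large $m$. Since $\Psi(\phi^*,\sqrt m)=o_P(1)$, Lemma \ref{lem:dev} shows that this set has exponentially small posterior probability. So does $\{\alpha\le\alpha_1\}$, by Lemma \ref{lem:tests}(i) and $\log\mathcal I(\Omega)\ge-o_P(m)$. Together with (\ref{outside}), this proves (\ref{local}).

The Hessian of (\ref{KLone}) in $(\mu,A,\log v)$ is a uniformly positive definite matrix plus $O(d)$. By (C1) and (\ref{KLd}), $\KL_m$ is uniformly strongly convex on a fixed neighborhood of the interior point $\phi^*$, for large $m$. For small $\delta$ we therefore have, on $\mathcal N_\delta$,
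\begin{equation}\label{convex}
\KL_m(\phi)-\KL_m(\phi^*)\ge cd_*^2,\qquad \frac1m\sum_id_i^2\le C(h_m+d_*^2).
\end{equation}

\emph{Step 2: the random error.} Fix $a_0\in(1,a)$. Call area $i$ \emph{regular} if $e^{r_i}\le a_0$, and \emph{exceptional} otherwise. Regular areas have $\gamma_i=1$. Exceptional areas have $r_i^2\asymp1$, so there are $O(mh_m)=o(m)$ of them. On $\mathcal N_\delta$, for large $m$,
\[
\bar\lambda_i\le(1+C\delta)\max(1,e^{r_i}).
\]
Fix $\gamma_0\in(1,2)$ with $\gamma_0a_0<a$, and $c_0\in(0,1/6)$ with $2/3+c_0<2/(4-\gamma_0)$. Put $\zeta_m=m^{-2/3-c_0}$, and let $\underline\gamma>0$ be the infimum of the $\gamma_i$ over all areas and all $m$.

Let $0<\iota<\min(\underline\gamma,1/20)$, and take $\delta$ small depending on $\iota$. Lemma \ref{lem:E0}(ii) gives $\E_0(\log R_i)^2\le C\tau^{\gamma_0}$ in regular areas. In exceptional areas it gives
\begin{equation}\label{exc}
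\E_0|\log R_i|+\E_0(\log R_i)^2\le Cr_i^2\alpha^{-\gamma_i+\iota/2}.
\end{equation}
Thus $V\le C\{d_*^2+\tau^{\gamma_0}+\alpha^{\iota/2}G_m(\alpha)\}$. By Young's inequality, the three corresponding terms in (\ref{dev}) are at most
\[
\frac{d_*^2}{\log m}+\frac{C(\log m)^2}m,\qquad
\frac{\tau^2}{\log m}+\frac{(\log m)^C}{m^{2/(4-\gamma_0)}},\qquad
\alpha^{-\iota}G_m(\alpha)+\frac{C\alpha^{3\iota/2}\log m}m .
\]
Since $\alpha\le m^2$, w.h.p.\ on $\mathcal N_\delta$,
\begin{equation}\label{noise}
|\ell-\E_0\ell|\le\frac{d_*^2+\tau^2}{\log m}+\alpha^{-\iota}G_m(\alpha)+\zeta_m.
\end{equation}
The term in $G_m$ is absent if all areas are regular.

\emph{Step 3: bounds for the log-likelihood.} For large $\alpha$,
\[
c\max(\tau^2,\alpha^{-\bar a-\iota/2})\le K_m(\alpha)\le C\alpha^{-\bar a},\qquad \tau h_m\le CG_m(\alpha).
\]
In regular areas, Lemmas \ref{lem:K} and \ref{lem:E0}(i),(iii) give $\E_0\log R_i\le C\tau d_i^2-cK_m(\alpha)$. At $\phi=\phi^*$ they also give $\E_0\log R_i\ge c\tau d_i^2-CK_m(\alpha)$.

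In exceptional areas, (\ref{exc}) is an upper bound. At $\phi=\phi^*$ these areas have $d_i\asymp1$ and $av_i^*/s_i=ae^{-r_i}+o(1)$. Lemma \ref{lem:E0}(i),(iv) then gives the two lower bounds $c\tau$ and $c\alpha^{-ae^{-r_i}-\iota/2}-C\tau$. A suitable convex combination yields
\[
\E_0\log R_i\ge c(\tau d_i^2+r_i^2\alpha^{-\gamma_i-\iota/2}).
\]
Sum over the areas, and use $m^{-1}\sum_id_i^2\ge h_m$, (\ref{Eell}), (\ref{convex}) and (\ref{noise}). For small $\delta$, w.h.p.\ on $\mathcal N_\delta$,
\begin{align}
\Psi(\phi,\alpha)&\le\alpha^{\iota}G_m(\alpha)-\alpha^{-\bar a-\iota}-b_\alpha\alpha/m+\zeta_m,\label{up}\\
\Psi(\phi^*,\alpha)&\ge\alpha^{-\iota}G_m(\alpha)-C\alpha^{-\bar a}-b_\alpha\alpha/m-\zeta_m.\label{low}
\end{align}

\emph{Step 4: the maximum.} Write $\ta=\ta_m$. By (\ref{tilde}), $\ta^{\bar a+1}\le m$. Hence $\ta\le m^{1/2}$, $\ta^{-\bar a}\ge m^{-2/3}$ and $\zeta_m\le\ta^{-\bar a-2c_0}$. Given $\delta_1\in(0,1)$, choose
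\[
\delta_2=\tfrac14\min(\underline\gamma\delta_1,c_0),\qquad \iota=(\bar a-1)\delta_2/4 .
\]
By (\ref{low}), $\Psi(\phi^*,\ta)\ge-C\ta^{-\bar a}$. We use that $\alpha G_m(\alpha)$ is nondecreasing and $\alpha^{\underline\gamma}G_m(\alpha)$ is nonincreasing.

If $\alpha\le\ta^{1-\delta_1}$, then $G_m(\alpha)\le\ta^{1-\bar a}/\alpha\le\alpha^{-\bar a}\ta^{-\delta_1(\bar a-1)}$. For large $m$, (\ref{up}) gives
\[
\Psi\le-\tfrac12\alpha^{-\bar a-\iota}+\zeta_m\le-\tfrac12\ta^{-\bar a+\delta_1/2}+\zeta_m\le\Psi(\phi^*,\ta)-\ta^{-\bar a}.
\]

If $\alpha\ge\ta^{1+\delta_1}$, then $\alpha^\iota G_m(\alpha)\le\ta^{2\iota-\underline\gamma\delta_1}G_m(\ta)$, so
\begin{equation}\label{up2}
\Psi\le2\ta^{-\bar a-3\delta_2}-b_\alpha\ta^{1+\delta_1}/m.
\end{equation}
When $\ta/m\ge\ta^{-\bar a}/2$, the right side is below $\Psi(\phi^*,\ta)-\ta^{-\bar a}$ for large $m$. Otherwise $G_m(\ta)\ge\ta^{-\bar a}/2$. Then (\ref{low}) and $\bar a\delta_2=\delta_2+4\iota$ give
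\[
\Psi(\phi^*,\ta^{1+\delta_2})\ge\tfrac12\ta^{-\bar a-\delta_2-2\iota}-C\ta^{-\bar a-\delta_2-4\iota}-b_\alpha\ta^{1+\delta_2}/m-\zeta_m .
\]
For large $m$, this exceeds the right side of (\ref{up2}) by at least $\ta^{-\bar a-2\delta_2}$.

In every case, $m$ times the gap is at least $m\ta^{-\bar a-2\delta_2}\ge m^{1/3-\delta_2}\ge m^{1/4}$. By (\ref{laplace}) and (\ref{local}), w.h.p.,
\[
\Pi\{\phi\in\Phi,\ \ta^{1-\delta_1}\le\alpha\le\ta^{1+\delta_1}\}\ge1-\exp(-m^{1/5}).
\]
The pairs $(y_i,\log D_i)$ are tight. When such a pair lies in a compact set, Appendix \ref{app:cond} gives $\P(\kappa_i<\varepsilon\mid\Delta_i)\asymp\alpha^{-a}$ uniformly on $\Omega$. The result follows from (\ref{mix}), since $\delta_1$ is arbitrary and $\exp(-m^{1/5})=o(\ta^{-a})$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor}}\label{app:exact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
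After multiplication by $\alpha$, the left side of (\ref{alpham}) decreases to zero and the right side increases to infinity. Since $H_m\asymp h_m\to0$, the solution exists for large $m$, is unique, and tends to infinity. Up to a constant factor, it is the smaller of the solutions of $K_m(\alpha)=h_m/\alpha$ and $K_m(\alpha)=\alpha/m$, the first being infinite if $h_m=0$. This proves (\ref{rates}).

Put $K_*=K_m(\alpha_m)$. Then $K_*\ge c\max(\alpha_m/m,\alpha_m^{-2})\ge cm^{-2/3}$, so $\zeta_m=o(K_*)$.

By (C3), we can choose $a_0$ in Appendix \ref{app:main} so that all areas are regular for large $m$. By Lemma \ref{lem:E0}(i) and (\ref{convex}), for every $\iota>0$,
\[
\Big|\frac1m\sum_i\E_0S_i-H_m\Big|\le Cd_*(\sqrt{h_m}+d_*)\le\frac\iota2H_m+C_\iota d_*^2 .
\]
Replacing $\phi$ by $\phi^*$ changes the constants in Lemma \ref{lem:K} by a factor $1+O(\delta)$. Combine these facts with Lemma \ref{lem:E0}(iii), (\ref{Eell}), (\ref{convex}) and (\ref{noise}). For every $\iota\in(0,1/2)$ there is $\delta>0$ such that, w.h.p.\ on $\mathcal N_\delta$,
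\begin{align*}
\ell(\phi,\alpha)&\le-cd_*^2+(1+\iota)\tau H_m-(1-\iota)K_m(\alpha)+\zeta_m,\\
\ell(\phi^*,\alpha)&\ge(1-\iota)\tau H_m-(1+\iota)K_m(\alpha)-\zeta_m,
\end{align*}
where $c$ does not depend on $\iota$.

Put $x=\alpha/\alpha_m$ and $w=\tau(\alpha_m)H_m/(\bar aK_*)$. By (\ref{alpham}), $w\in[0,1]$ and $b_\alpha\alpha_m/m=\bar a(1-w)K_*$. Hence
\[
\Psi(\phi^*,\alpha_m)-\Psi(\phi,\alpha)\ge cd_*^2+K_*\chi(x),
\]
where
\[
\chi(x)=(1-\iota)\frac{K_m(\alpha_mx)}{K_*}-1-\bar aw\Big(\frac{1+\iota}x-1\Big)+\bar a(1-w)(x-1)-5\iota .
\]
We bound $\chi$ from below in three ranges.
\begin{itemize}
\item For $x\le1$, $K_m(\alpha_mx)/K_*\ge x^{-\bar a}$, because $l$ is increasing. As $\bar a>1$, we get $\chi(x)\ge1$ for $x\le x_0$, where $x_0>0$ depends only on $a$.
\item For $x\ge2$, $\chi(x)\ge\bar a-1-3/x-5\iota$. Thus $\chi(x)\ge(\bar a-1)/2$ when $x\ge x_1=12/(\bar a-1)$ and $\iota\le(\bar a-1)/20$.
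\item On $[x_0,x_1]$, $K_m(\alpha_mx)/K_*\to x^{-\bar a}$ uniformly. Up to an error $O(\iota)+o(1)$, $\chi(x)$ equals
\[
w\{x^{-\bar a}-1-\bar a(x^{-1}-1)\}+(1-w)\{x^{-\bar a}-1+\bar a(x-1)\}.
\]
By strict convexity, both expressions in braces are positive unless $x=1$.
\end{itemize}
Given $\delta_1>0$, take $\iota$ small enough. The gap is then at least $c(\delta_1)K_*>0$ at every point of $\mathcal N_\delta$ with $|x-1|>\delta_1$ or $d_*^2>\delta_1K_*$. Since $mK_*\ge cm^{1/3}$, (\ref{laplace}) and (\ref{local}) give
\begin{equation}\label{final}
\Pi\{|\alpha/\alpha_m-1|>\delta_1\ \text{ or }\ d_*^2>\delta_1K_*\}\le\exp(-m^{1/5})\quad\text{w.h.p.}
\end{equation}

The right side of (\ref{final}) is smaller than every fixed power of $1/\alpha_m$. The formula for $\P(\kappa_i<\varepsilon\mid\Data)$ now follows from (\ref{mix}), the tightness of $(y_i,\log D_i)$, and the locally uniform version of Proposition \ref{prop:cond}(i). Similarly, dominated convergence gives, locally uniformly,
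\[
\alpha\,\E(1-\kappa\mid\Delta)=\frac1R\,\E\Big\{\frac{(n/2)\,R_{\alpha\omega}}{\omega+n/(2\alpha)}\Big\}\to\frac n2\,\E(1/\omega)=\frac{nb}{2(a-1)}.
\]
Integrating with respect to $\Pi$ proves the formula for $\E(1-\kappa_i\mid\Data)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\phi^*$ is the true parameter and $H_m=0$. By (\ref{alpham}), $\tau_m=\tau(\alpha_m)$ equals $[bb_\alpha/\{(a-1)J_mm\}]^{1/3}$, and $K_*\asymp\tau_m^2$. Lemma \ref{lem:R}(ii) gives, locally uniformly,
\[
\E(\sigma^2\mid\Delta)=v\,\frac{\E\{\Lambda L(\Lambda)\}}R=v\{1+\tau L'(1)+o(\tau)\},\qquad L'(1)=U-k+\rho(Z-1/2).
\]
Outside the set in (\ref{final}), $\tau/\tau_m=1+O(\delta_1)$ and $v_i/s_i=1+O(\sqrt{\delta_1}\,\tau_m)$. Since $\delta_1$ is arbitrary, it remains to show that the set in (\ref{final}) contributes $o_P(\tau_m)$ to $\E(\sigma_i^2\mid\Data)$.

For its part inside $\Omega$, this follows from $\sup_\Omega\E(\sigma_i^2\mid\Delta_i)=O_P(1)$, a consequence of (\ref{supL}) and Lemma \ref{lem:R}(iii). For the rest, let $\Pi_{-i}$ be the posterior without area $i$. Since $k_i\ge1/2$, we have $\sup_{s,\phi}s\,g_i(s)=O_P(1)$. Therefore
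\[
\int_{\Omega^c}\E(\sigma_i^2\mid\Delta_i)\,d\Pi\le\frac{O_P(1)\,\Pi_{-i}(\Omega^c)}{\Pi_{-i}(\Omega)\inf_\Omega f_i}.
\]
Lemma \ref{lem:R}(iii) gives $1/\inf_\Omega f_i=O_P(1)$. The remaining $m-1$ areas satisfy (C1) and (C2) with $2M_0$ in place of $M_0$, so (\ref{local}) applies to them and gives $\Pi_{-i}(\Omega^c)\le e^{-cm}$ w.h.p. This completes the proof.
\end{proof}

\end{document}
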